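# Fast-Lipschitz Optimization with Euclidean Contractions: A Sharp Threshold for Smooth Additive Couplings of Random Sign

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Fast-Lipschitz problem is solved by the fixed point of its constraints. Fischione and Jönsson guarantee this by bounding sums of absolute values of the couplings among the nodes, which leaves no room for cancellations. We give qualifying properties of order $p\in[1,2]$. Order 1 recovers all three cases of their theorem, once two necessary provisos are added to it. Order 2 combines a Euclidean contraction with bounds on the slope and curvature of a function built from the multipliers at the fixed point alone.

We then consider a regular nominal problem on $n$ nodes with uniformly positive multipliers, and add smooth additive couplings on an arbitrary graph. Suppose that the Euclidean row and column norms of the couplings stay a fixed factor below an explicit threshold of order $1/\sqrt{\ln n}$. Then, for all but a vanishing fraction of the sign patterns, the fixed point is the unique global optimum on every box of bounded side that contains it. The constant in the threshold is best possible for this class.

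On a dense test network, the admissible couplings are larger by a factor of order $\sqrt{n/\ln n}$ than under the original conditions or the later general qualifying condition of Jakobsson et al. The result holds even where the multipliers are negative at some feasible points.

**Keywords:** Fast-Lipschitz Optimization; Non-convex Optimization; Random Networks; Radio Power Control.

## 1. INTRODUCTION

Nodes with little energy and computing power can often iterate a map when they cannot run a Lagrangian solver. It is therefore useful to know when the problem

$$
\begin{aligned}
\max_x\quad & f_0(x)\\
\text{s.t.}\quad & x_i\le F_i(x),\quad i=1,\dots,l,\\
& x_i=F_i(x),\quad i=l+1,\dots,n,\\
& x\in\mathscr D,
\end{aligned}\tag{1.1}
$$

is solved by the fixed point of $F$. For monotone constraints this is the subject of interference function theory [5]. The F-Lipschitz theorem of Fischione and Jönsson [1, Theorem 3.3], see also [2], covers non-monotone constraints as well. When the couplings have both signs, it bounds the $\ell_1$ Lipschitz constant of $F$ by $\delta/(\delta+\Delta)\le 1/2$, where $\delta$ and $\Delta$ are the smallest and largest partial derivatives of $f_0$.

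The most general published condition that we know is the general qualifying condition (GQC) of Jakobsson et al. [3], applied to power control in [4]. It works by forcing the multiplier vector

$$\lambda(x)=(I-\nabla F(x))^{-1}\nabla f_0(x)\tag{1.2}$$

to be positive at every point of $\mathscr D$.

In this paper we prove optimality far beyond the range where this positivity holds. Theorem 3.2 is a deterministic extension of the theorem of [1]. Theorem 3.5 uses it to treat smooth additive couplings of random sign, and Theorem 3.6 shows that the resulting threshold is exact for that class.

The gain can be seen on the test network $f_0(x)=\mathbf 1^Tx$, $F_i(x)=\sigma n^{-1/2}\sum_j\pm\sin x_j$. For almost all choices of the signs as $n\to\infty$, Proposition 3.7 gives the following comparison.

| Criterion | Behavior on the test network |
|---|---|
| Conditions of [1], and the GQC of [3] | fail once $\sigma\ge 2n^{-1/2}$ |
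| Any condition implying $\lambda(x)\succeq0$ on the feasible set | fails once $\sigma\gg n^{-1/4}$ |
| Theorem 3.5 | applies up to $\sigma=(1-\varepsilon)/\sqrt{2\ln n}$ |

The scale $\sqrt{2\ln n}$ was found by Bizeul and Najim [6] for the positivity of the solution of a dense Gaussian linear system. Akjouj and Najim [7] extended it to certain regular graphs. Applied to (1.2), those results concern affine problems, where local and global optimality coincide. Here the constraints are non-convex, the graph is arbitrary, and the point at which (1.2) is evaluated depends on the signs. Our proof uses the leave-one-out method [8, 9], a Chernoff argument for dependent events from [10], and the norm estimates of [11, 12].

Section 2 describes two examples. Section 3 states the results, Section 4 applies them to the examples, and Section 5 concludes. The longer proofs are in the Appendix.

### 1.1 Notation

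The set $\mathscr D$ is a box with sides of length at most $R$, and $[\cdot]^{\mathscr D}$ is the projection onto it. The functions $f_0$ and $F$ are continuously differentiable, and $f_0$ is scalar unless stated otherwise. The matrix $\nabla F$ is the transposed Jacobian. The symbols $\preceq$, $|\cdot|$ and $v_\pm=\max(\pm v,0)$ act entrywise, and $\mathbf 1_S$ is the indicator vector of $S$.

For a matrix, $\|\cdot\|_p$ is the operator norm on $\ell_p$. Thus $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_1$ is the largest absolute column sum. The exponent conjugate to $p$ is $p'$. The $\ell_p$ Lipschitz constant of $F$ is
$$\alpha_p=\max_{x\in\mathscr D}\|\nabla F(x)^T\|_p .$$
"With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

## 2. MOTIVATING EXAMPLES

### 2.1 Orthogonal Couplings

Let $n=4^k$, let $J$ be the $4\times4$ matrix of ones, and let $A=(J-2I)^{\otimes k}/(3\sqrt n)$. This is a scaled symmetric Hadamard matrix. Consider

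$$\max\ \mathbf 1^Tx\quad\text{s.t.}\quad x\preceq A\sin x,\qquad x\in[-\pi/2,\pi/2]^n,\tag{2.1}$$

where the sine acts entrywise. The fixed point iteration converges quickly, because $\alpha_2=1/3$. However, $\alpha_1=\alpha_\infty=\sqrt n/3$, so for $n\ge16$ the theorem of [1] does not tell us whether the limit is optimal.

### 2.2 Radio Power Allocation with Distortion

Low-cost receivers introduce distortion terms of either sign [1, Section 2.2]. Suppose that each such term depends on the power of one interferer. The allocation problem is then

$$\min\ \mathbf 1^TP\quad\text{s.t.}\quad P_i\ge b_i+\sum_jG_{ij}P_j+\sum_j\xi_{ij}a_{ij}\varphi(P_j),\qquad P\in[P_{\min},P_{\max}]^n.\tag{2.2}$$

Here $G\succeq0$ contains the normalized channel gains, $\varphi$ is a saturating characteristic, $a_{ij}\ge0$, and $\xi_{ij}=\pm1$. If all $a_{ij}$ equal $a$, the requirement $\alpha_\infty<1$ of [1] forces $a=O(1/n)$, however much the terms cancel.

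## 3. F-LIPSCHITZ OPTIMIZATION OF ORDER $p$

Let $x^*$ be a feasible point of (1.1) with $x^*=[F(x^*)]^{\mathscr D}$. We first normalize the problem. If $x_i^*<F_i(x^*)$, then $x_i^*$ is the upper end of the $i$-th side of $\mathscr D$, and we replace $F_i$ by the constant $x_i^*$. We also read all the constraints as inequalities. These changes can only enlarge the feasible set. They preserve the sign conditions below, do not increase any $\alpha_p$, and give $F(x^*)=x^*$.

**Definition 3.1.** *Let $1\le p\le2$. The normalized problem has the qualifying properties of order $p$ if there are $\lambda\succeq0$, $\gamma>0$ and $\kappa\ge0$ such that $H=f_0+\lambda^TF$ satisfies*

- *1.a* $\ H(x^*)-H(x)\ge\gamma\|x^*-x\|_1$ *for all $x\in\mathscr D$ with $x\preceq x^*$,*
- *1.b* $\ \|\nabla H(x)-\lambda\|_{p'}\le\kappa\|x-x^*\|_p^{p-1}$ *for all $x\in\mathscr D$, with $0^0=1$,*
- *1.c* $\ m:=\gamma-\kappa R^{p-1}\big((1+\theta)^p-1\big)/p>0$,

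*where $\theta$ is given by one of the following alternatives:*

- *2.* $\ \lambda=0$, $\nabla F\succeq0$ *on* $\mathscr D$, $\alpha_\infty<1$, *and* $\theta=0$;
- *3.* $\ \lambda=0$, $\nabla F\preceq0$ *on* $\mathscr D$, *and* $\theta=\alpha_p$;
- *4.* $\ \alpha_p<1$ *and* $\theta=\alpha_p/(1-\alpha_p)$.

For $p=2$, property 1.b says that $\lambda$ is the multiplier at $x^*$ and that $\nabla H$ moves away from it at a bounded rate. The multipliers at other points play no role.

### 3.1 Optimality and Uniqueness

**Theorem 3.2.** *Under the qualifying properties of order $p$, the point $x^*$ is the unique optimal solution of (1.1). Every feasible $x$ satisfies*
$$f_0(x^*)-f_0(x)\ge\frac{m}{1+\theta}\,\|x-x^*\|_p .$$
*If $\lambda\succ0$, then also*
$$f_0(x^*)-f_0(x)\ge\min\{m,\lambda_1,\dots,\lambda_n\}\,\|F(x)-x\|_1.\tag{3.1}$$

PROOF. See Appendix A.1. □

The theorem of [1] is the case $p=1$, $\lambda=0$.

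**Corollary 3.3.** *Let $\nabla f_0\succ0$ and $\alpha_\infty<1$, and suppose that the solution $x^*$ of $x=[F(x)]^{\mathscr D}$ is feasible. Assume one of the following:*

1. *$\nabla F\succeq0$;*
2. *$\nabla F\preceq0$, $\alpha_1<1$, and $\nabla_if_0=\nabla_jf_0$ for all $i,j$;*
3. *$\delta\mathbf 1\preceq\nabla f_0\preceq\Delta\mathbf 1$ with $\delta>0$, and $\alpha_1<\delta/(\delta+\Delta)$.*

*Then $x^*$ is the unique Pareto optimum. In the first two cases $f_0$ may be vector valued.*

PROOF. The point $x^*$ exists and is unique by Banach's theorem. It suffices to treat each component of $f_0$ separately. Take $p=1$ and $\lambda=0$, and let $\gamma$ and $\kappa$ be the smallest and largest partial derivatives of $f_0$. Then 1.a and 1.b hold, and 1.c reads $\kappa\theta<\gamma$.

In the first case, $\theta=0$. In the second, $f_0(x)-f_0(x')$ has the sign of $\mathbf 1^T(x-x')$, so we may take $f_0=\mathbf 1^Tx$. Then $\gamma=\kappa=1>\theta$. In the third, $\theta=\alpha_1/(1-\alpha_1)<\delta/\Delta$. □

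**Remark 3.4.** The statement in [1] assumes only that the problem is feasible, and it permits $\alpha_1=\delta/(\delta+\Delta)$. Neither weakening is possible.

- On $[0,1]^2$, take $f_0=x_1+x_2$ and $F=(1,\ 1/8-x_1/4)$. The origin is feasible, but the projected fixed point $(1,0)$ is not.
- On $[-1,1]^2$, take $f_0=2x_1+x_2$ and $F=((x_1-x_2)/3,\ 0)$. Then $\alpha_1=\delta/(\delta+\Delta)$, and the feasible point $(1/2,-1)$ has the same value as $x^*=0$.

### 3.2 Couplings of Random Sign

We now add couplings $U$ to a nominal constraint map $B$:

$$F(x)=B(x)+U(x),\qquad U_i(x)=\sum_{j=1}^n\xi_{ij}\,g_{ij}(x_j).$$

Fix constants $0<\delta\le\Delta$, $q\ge1$ and $K\ge1$. All other data may depend on $n$, and only the $\xi_{ij}$ are random. The nominal functions $f_0$ and $B$ are continuously differentiable on $\mathbb R^n$ and satisfy the following for all $x,x',v$.

- **(N1)** The matrix $Q(x)=(I-\nabla B(x))^{-1}$ exists, and $\delta\mathbf 1\preceq Q(x)\nabla f_0(x)\preceq\Delta\mathbf 1$.
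- **(N2)** $\|\nabla B(x)\|_1\le K$, and $|Q(x)|\preceq\bar Q$ for a fixed matrix with $\|\bar Q\|_\infty\le q$ and $\|\bar Q\|_1\le K$.
- **(N3)** $\|\nabla f_0(x)-\nabla f_0(x')\|_2\le K\|x-x'\|_2$, and $\|(\nabla B(x)-\nabla B(x'))v\|_2\le K\|v\|_\infty\|x-x'\|_2$.

If $B$ is constant, we may take $q=1$. The assumptions then say only that $\nabla f_0$ is Lipschitz with entries in $[\delta,\Delta]$.

The couplings have *strength* $\sigma$ if there are numbers $a_{ij}\ge0$ with the following properties.

- **(C1)** Each $g_{ij}$ is in $C^3(\mathbb R)$, and $g_{ij}'$ vanishes outside an interval $I_j$ of length $K$. Moreover $|g_{ij}'|\le a_{ij}$ and $|g_{ij}|,|g_{ij}''|,|g_{ij}'''|\le Ka_{ij}$.
- **(C2)** Every row and column of $(a_{ij})$ has Euclidean norm at most $\sigma$.
- **(C3)** The $\xi_{ij}$ are independent uniform signs. Alternatively, they are independent standard Gaussians and $\max a_{ij}\le\sigma(\ln n)^{-1/4}$.

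In the case of signs, nothing is assumed about the graph of the nonzero $a_{ij}$. Define

$$\sigma_n^*=\frac{\delta}{q\,\Delta\sqrt{2\ln n}} .$$

**Theorem 3.5.** *Fix $\varepsilon\in(0,1)$. Assume (N1)–(N3), and assume (C1)–(C3) with $\sigma=(1-\varepsilon)\sigma_n^*$. The following statements hold with probability $1-o(1)$, where the $o(1)$ depends only on $n,\delta,\Delta,q,K,\varepsilon$.*

1. *$F$ has exactly one fixed point $x^*\in\mathbb R^n$, and $\lambda(x^*)\succeq(\varepsilon\delta/2)\mathbf 1$.*
2. *Whenever $x\preceq F(x)$ and $\|x-x^*\|_\infty\le K$,*
$$f_0(x^*)-f_0(x)\ge\frac{\varepsilon\delta}{4}\,\|F(x)-x\|_1 .$$
*Hence $x^*$ is the unique optimal solution of (1.1) for every box $\mathscr D$ that contains it and has sides at most $K$.*
3. *The fixed point $x^\circ$ of $B$ satisfies $\|x^*-x^\circ\|_\infty\le2\|\bar Q\|_1\sigma_0\sqrt{\ln n}$, where $\sigma_0^2=\max_i\sum_j\sup|g_{ij}|^2$.*

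PROOF. See Appendix A.2. □

The third statement lets one check in advance that a given box contains $x^*$.

The first statement also has a consequence for linear systems. Take $B=0$, $f_0=\mathbf 1^Tx$, $g_{ij}(0)=0$ and $g_{ij}'(0)=a_{ij}$. Then $x^*=0$, and the solution of $\lambda=\mathbf 1+(\xi_{ij}a_{ij})^T\lambda$ is positive w.h.p. In the Gaussian case this covers equal weights on every $d$-regular digraph with $d\ge\sqrt{\ln n}$. It gives the positivity half of the question left open in [7, Remark 3 after Theorem 1].

### 3.3 Sharpness and Comparison

The threshold cannot be raised for any value of the parameters.

**Theorem 3.6.** *Let $0<\delta\le\Delta$, $q\ge1$ and $\varepsilon>0$. There are a constant $K$ and problems with $l=n$ that satisfy (N1)–(N3) and (C1)–(C3), with signs and $\sigma=(1+\varepsilon)\sigma_n^*$, whose unique fixed point is interior to $\mathscr D$ and w.h.p. is not even locally optimal.*

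PROOF. See Appendix A.3. □

**Proposition 3.7.** *Let $l=n$, $\mathscr D=[-4,4]^n$, $f_0=\mathbf 1^Tx$ and $F(x)=A\sin x$. Let $A=\sigma n^{-1/2}(\xi_{ij})$ with independent uniform signs, where $0<\sigma\le(1-\varepsilon)/\sqrt{2\ln n}$ and $\varepsilon\in(0,1)$ is fixed. Then w.h.p.:*

1. *the fixed point $0$ is the unique optimal solution;*
2. *if $\sigma\ge2n^{-1/2}$, the conditions of [1] and the GQC of [3] fail;*
3. *if $\sigma n^{1/4}\to\infty$, then $\lambda(x)$ has a negative entry at some feasible $x$.*

PROOF. See Appendix A.4. □

By the third statement, Theorem 3.5 cannot be reached through a better test for positivity of the multipliers on the feasible set.

## 4. EXAMPLES OF APPLICATIONS

### 4.1 Orthogonal Couplings

In (2.1) we have $x^*=0$, $\|A\|_2=1/3$ and $A\mathbf 1=\mathbf 1/3$. Take $p=2$ and $\lambda=\frac32\mathbf 1$, so that $H(x)=\sum_j(x_j+\frac12\sin x_j)$. Properties 1.a and 1.b hold with $\gamma=1$ and $\kappa=1/2$. Since $\theta=1/2$ and $R=\pi$, we get $m=1-5\pi/16>0$. Hence $0$ is the unique optimum for every $k$.

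The multipliers are not always positive on $\mathscr D$ in this example. Let $k$ be odd and $S=\{j:A_{1j}<0\}$, so that $1\in S$. Put $x_j=0$ on $S$ and $x_j=\pi/2$ elsewhere. Write $e_1$ for the first unit vector. From $A\mathbf 1_S=(\mathbf 1-\sqrt n\,e_1)/6$ and $Ae_1=(\mathbf 1-2\mathbf 1_S)/(3\sqrt n)$, one verifies
$$\lambda(x)=\mathbf 1+\tfrac37\mathbf 1_S-\tfrac{\sqrt n}{14}e_1 .$$
The first entry is negative for $n\ge1024$.

### 4.2 Radio Power Allocation

In (2.2), let the row and column sums of $G$ be at most $\beta<1$. Let $\varphi\in C^3(\mathbb R)$ have a compactly supported derivative with $|\varphi'|\le1$. Keep $\beta$, $\varphi$ and the power limits fixed as $n$ grows.

With $x=-P$, the nominal problem has $Q=(I-G^T)^{-1}$, and we may take $\delta=1$ and $\Delta=q=1/(1-\beta)$. Suppose that

- the rows and columns of $(a_{ij})$ have Euclidean norm at most $(1-\varepsilon)(1-\beta)^2/\sqrt{2\ln n}$, and
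- the nominal powers $(I-G)^{-1}b$ lie within the power limits, at distance at least $\sqrt2(1-\beta)\sup|\varphi|$ from them.

By Theorem 3.5, the fixed point is the unique optimal allocation for all but a vanishing fraction of the sign patterns. Equal coefficients may now be of order $(n\ln n)^{-1/2}$ instead of $1/n$. By Lemma A.1, the Euclidean Lipschitz constant of $F$ is at most $\beta+o(1)$ w.h.p., so the synchronous iteration converges to this allocation.

## 5. CONCLUSIONS AND FUTURE WORK

We embedded the F-Lipschitz theorem in a scale of qualifying properties whose Euclidean end benefits from cancellations. For smooth additive couplings of random sign, this gave the exact threshold up to which global optimality of the fixed point is guaranteed on every network.

The threshold is asymptotic, and for a given finite network one should check Definition 3.1 directly. We do not claim that this definition contains every case of the GQC. Random couplings that depend on several variables, or fixed points clipped by the box, are not covered by Theorem 3.5. Asynchronous convergence also needs a separate study, since it does not follow from a Euclidean contraction.

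## APPENDIX

### A.1 Proof of Theorem 3.2

Let $x$ be feasible. Put $d=x-x^*$ and $e=F(x)-x^*$, so that $d\preceq e$. We split $d=z-y$ into a part $z$ that the couplings account for and a further decrease $y$:

$$z_i=\begin{cases}\max\{d_i,\min(e_i,0)\},&\lambda_i>0,\\ \max\{d_i,0\},&\lambda_i=0,\end{cases}\qquad y=z-d .$$

Since $d\preceq z\preceq d_+$, we have $0\preceq y\preceq d_-$. Hence $x^*-y\in\mathscr D$ and $\|y\|_p^p\le R^{p-1}\|y\|_1$.

If $z_i>0$, then $z_i=d_i\le e_i$. If $z_i<0$, then $e_i\le z_i$. Thus $|z|\preceq|e|$. Also, $z_i\le e_i$ whenever $\lambda_i>0$, so $\lambda^T(e-z)\ge0$.

We claim that $\|z\|_p\le\theta\|y\|_p$. Write $e=Ad$ with $A=\int_0^1\nabla F(x^*+td)^Tdt$.

- In alternative 2, $z=d_+\preceq Ad_+$ and $\|A\|_\infty<1$, so $z=0$.
- In alternative 3, $z=d_+\preceq(-A)d_-=(-A)y$, so $\|z\|_p\le\alpha_p\|y\|_p$.
- In alternative 4, $\|z\|_p\le\|e\|_p\le\alpha_p(\|y\|_p+\|z\|_p)$.

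This proves the claim. Next, $f_0(x)-f_0(x^*)=H(x)-H(x^*)-\lambda^Te$, which equals
$$\big[H(x^*-y)-H(x^*)\big]+\big[H(x)-H(x^*-y)-\lambda^Tz\big]-\lambda^T(e-z).$$
By 1.a, the first bracket is at most $-\gamma\|y\|_1$. By 1.b and Hölder's inequality, the second is

$$
\begin{aligned}
\int_0^1\big(\nabla H(x^*-y+tz)-\lambda\big)^Tz\,dt
&\le\kappa\int_0^1(\|y\|_p+t\|z\|_p)^{p-1}\|z\|_p\,dt\\
&\le\frac\kappa p\big((1+\theta)^p-1\big)R^{p-1}\|y\|_1 .
\end{aligned}
$$

Therefore
$$f_0(x^*)-f_0(x)\ge m\|y\|_1+\lambda^T(e-z).$$
The first estimate of the theorem follows from $\|d\|_p\le(1+\theta)\|y\|_1$. If $\lambda\succ0$, then $y$ and $e-z$ are nonnegative vectors with sum $F(x)-x$, which gives (3.1). □

### A.2 Proof of Theorem 3.5

We will apply Theorem 3.2 with $p=2$ in the variables $u=x-B(x)$. The main task is to bound $\sum_i\lambda_i\xi_{ij}g_{ij}'(t)$ with the exact constant, although $\lambda$ depends on all the $\xi_{ij}$.

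Write $L=\ln n$. The positive constants $C,c$ may change from line to line and depend only on $\delta,\Delta,q,K,\varepsilon$. We assume that $n$ is large in terms of these parameters. For both laws in (C3), a sum $Y=\sum c_{ij}\xi_{ij}$ with $\sum c_{ij}^2\le\tau^2$ satisfies the sub-Gaussian bounds

$$\Pr(|Y|>s)\le2e^{-s^2/(2\tau^2)},\qquad\mathbb E\,e^{Y^2/(4\tau^2)}\le2.\tag{A.1}$$

**The nominal problem.** By (N2), $\|Q(x)\|_2\le\sqrt{qK}$. Hadamard's theorem [13] states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Thus $x\mapsto x-B(x)$ has an inverse $\Psi$, whose Jacobian is $Q^T$. It is Lipschitz with constant $C$ in $\ell_2$ and with constant $\|\bar Q\|_1$ in $\ell_\infty$. The fixed points of $F$ are those of $\Psi\circ U$.

Put $\Lambda(x,w)=Q(x)(\nabla f_0(x)+w)$ and $\mathscr W=[-\delta/q,\delta/q]^n$. For $w,w'\in\mathscr W$,

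$$\Lambda(x,w)\in[0,2\Delta]^n,\qquad\|\Lambda(x,w)-\Lambda(x',w')\|_2\le C(\|x-x'\|_2+\|w-w'\|_2).\tag{A.2}$$

The first assertion follows from (N1) and (N2). For the second, call the two vectors $v$ and $v'$ and apply (N3) to the identity
$$(I-\nabla B(x))(v-v')=\nabla f_0(x)-\nabla f_0(x')+w-w'+(\nabla B(x)-\nabla B(x'))v' .$$

**Uniform bounds.** Let $M_r(x)$ be the matrix with entries $\xi_{ij}g_{ij}^{(r)}(x_j)$. Then $U=M_0\mathbf 1$, and the Jacobian of $U$ is $M_1$. Define

$$\alpha=\max_{r=0,1,2}\ \sup_{x\in\mathbb R^n}\|M_r(x)\|_2,\qquad W_j(v)=\max_{r=1,2}\ \sup_{t\in\mathbb R}\Big|\sum_iv_i\xi_{ij}g_{ij}^{(r)}(t)\Big| .$$

Each $W_j$ is a seminorm that depends only on column $j$ of $\xi$.

**Lemma A.1.**

*(a) $\alpha\le L^{-1/8}$ w.h.p.*

*(b) $\sum_jW_j(v)^2\le2\alpha^2\|v\|_2^2$ for all $v$.*

*(c) $\Pr(W_j(v)>s)\le4e^{-cs^2L}$ for every fixed $v\in[0,2\Delta]^n$ and $s>0$.*

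PROOF. (a) Let $(b_{ij})$ be a deterministic $n\times n$ matrix whose rows and columns have Euclidean norm at most $b$. Then $\mathbb E\|(\xi_{ij}b_{ij})\|_2$ is at most $CbL^{1/4}$ for signs [11], and at most $C(b+\sqrt L\max|b_{ij}|)$ for Gaussians [12]. Under (C1)–(C3), it follows that $\mathbb E\|M_r(x)\|_2\le C\sigma L^{1/4}\le CL^{-1/4}$ for each fixed $x$ and $r\le3$.

Let $t_j$ be the left end of $I_j$ and $\mathbf t=(t_j)$. For $r\le2$ and every $x$,
$$M_r(x)=M_r(\mathbf t)+\int_0^KM_{r+1}(\mathbf t+s\mathbf 1)\,\operatorname{diag}\big(1_{\{t_j+s\le x_j\}}\big)\,ds .$$
Only the diagonal factor depends on $x$, and its norm is at most 1. Hence $\mathbb E\alpha\le CL^{-1/4}$, and Markov's inequality gives (a).

(b) For each $r$, choose $x_j$ to attain the $j$-th supremum, and use $\|M_r(x)^Tv\|_2\le\alpha\|v\|_2$.

(c) For $r=1,2$, the supremum is at most $X=\int_{I_j}|\sum_iv_i\xi_{ij}g_{ij}^{(r+1)}(t)|\,dt$. Put $\tau=2\Delta K\sigma$. Jensen's inequality and (A.1) give $\mathbb E\exp(X^2/(4K^2\tau^2))\le2$. Now apply Markov's inequality. □

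**Removing columns.** For $S\subseteq\{1,\dots,n\}$, define $U^S$, $M_r^S$ and $\alpha^S$ by setting $\xi_{ij}=0$ for all $j\in S$. Note that $\alpha^S\le\alpha$. If $\alpha^S\le L^{-1/8}$, define $x^S$, $w^S$ and $\lambda^S$ by

$$x^S=\Psi(U^S(x^S)),\qquad w^S=\big[M_1^S(x^S)^T\Lambda(x^S,w^S)\big]^{\mathscr W},\qquad\lambda^S=\Lambda(x^S,w^S).$$

The first two equations, solved in this order, have unique solutions, because both maps are Euclidean contractions. If $\alpha^S>L^{-1/8}$, set $\lambda^S=0$. In all cases, $\lambda^S$ lies in $[0,2\Delta]^n$ and is independent of the columns in $S$.

For $S=\emptyset$ we write $x^*,w,\lambda$, and for $S=\{j\}$ we write $\lambda^{j}$. Lemma A.4 will show that the projection in the definition of $w$ is inactive w.h.p.

**Lemma A.2.** *There is an event $\mathscr A$ of probability $1-o(1)$ on which $\alpha\le L^{-1/8}$ and*
$$\max_jW_j(\lambda)\le C,\qquad\|\lambda-\lambda^S\|_2\le C\sqrt{|S|}\quad\text{for all }S .$$

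PROOF. Let $\mathscr A$ be the event that $\alpha\le L^{-1/8}$ and $\max_jW_j(\lambda^j)\le C_0$. By Lemma A.1 and the independence of $\lambda^j$ from column $j$, it has probability $1-o(1)$ for a large enough constant $C_0$.

Work on $\mathscr A$ and put $\nu=\max_jW_j(\lambda)<\infty$. Since $U(x^*)-U^S(x^*)=M_0(x^*)\mathbf 1_S$,
$$\|x^*-x^S\|_2\le C\alpha\sqrt{|S|}+C\alpha\|x^*-x^S\|_2 .$$
Hence $\|x^*-x^S\|_2\le C\alpha\sqrt{|S|}$.

For $j\in S$ we have $w_j^S=0$, so $|w_j-w_j^S|\le\delta/q$. For $j\notin S$,
$$|w_j-w_j^S|\le\nu|x_j^*-x_j^S|+W_j(\lambda-\lambda^S).$$
By (A.2) and Lemma A.1(b),
$$\|\lambda-\lambda^S\|_2\le C(1+\nu\alpha)\sqrt{|S|}+C\alpha\|\lambda-\lambda^S\|_2 ,$$
and the last term can be absorbed in the left side. Taking $S=\{j\}$ gives
$$\nu\le\max_j\big(W_j(\lambda^j)+W_j(\lambda-\lambda^j)\big)\le C_0+C\alpha(1+\nu\alpha).$$
Since $\alpha=o(1)$, this forces $\nu\le C$. Both assertions follow. □

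**The variance seen by each node.** The bound $\lambda_i\le2\Delta$ would lose a factor in the threshold. We show that no node has much of its weight on multipliers that are noticeably larger than $\Delta$. Define
$$J_j=\{i:a_{ij}\le\sigma L^{-1/4}\},\qquad V_j(v)=\Big(\sum_{i\in J_j}a_{ij}^2v_i^2\Big)^{1/2}.$$

**Lemma A.3.** *W.h.p., $V_j(\lambda^j)\le(1+\varepsilon/4)\Delta\sigma$ for all $j$.*

PROOF. Put $\eta=L^{-1/16}$, $Z=\{k:W_k(\lambda)>\eta\}$ and $\rho=\exp(-L^{3/4})$. We first show that, for each fixed set $S$,
$$\Pr(\mathscr A,\ S\subseteq Z)\le\rho^{|S|}.\tag{A.3}$$

On $\mathscr A$, Lemmas A.1(b) and A.2 give $\sum_kW_k(\lambda-\lambda^S)^2\le CL^{-1/4}|S|$. So at most $CL^{-1/8}|S|\le|S|/2$ indices $k$ have $W_k(\lambda-\lambda^S)>\eta/2$. If $S\subseteq Z$, then at least half of the indices $k\in S$ must have $W_k(\lambda^S)>\eta/2$.

Conditionally on the columns outside $S$, these last events are independent. By Lemma A.1(c), each has probability at most $4\exp(-cL^{7/8})$. A union bound over the subsets of $S$ bounds the left side of (A.3) by $2^{|S|}(4\exp(-cL^{7/8}))^{|S|/2}$. This proves (A.3).

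On $\mathscr A$ we have $|w_k|\le\min\{\delta/q,W_k(\lambda)\}$, and therefore
$$\lambda_i\le\Delta+q\eta+\frac\delta q\sum_{k\in Z}\bar Q_{ik}.$$
Also $\lambda_i^2\le\Delta^2+3\Delta(\lambda_i-\Delta)_+$, since $0\le\lambda_i\le2\Delta$. For fixed $j$ it follows that
$$\frac{V_j(\lambda)^2}{\sigma^2}\le\Delta^2+C\eta+C\sum_{k\in Z}\omega_k,\qquad\omega_k=\frac1{\sigma^2}\sum_{i\in J_j}a_{ij}^2\bar Q_{ik}.$$
The weights $\omega_k$ are deterministic. By (N2), they satisfy $\omega_k\le KL^{-1/2}$ and $\sum_k\omega_k\le q$.

Take $t=L^{9/8}$ and expand
$$\exp\Big(t\sum_{k\in Z}\omega_k\Big)=\sum_{S\subseteq Z}\ \prod_{k\in S}(e^{t\omega_k}-1).$$
By (A.3),
$$\mathbb E\Big[1_{\mathscr A}\exp\Big(t\sum_{k\in Z}\omega_k\Big)\Big]\le\prod_k\big(1+\rho(e^{t\omega_k}-1)\big)\le\exp\big(\rho\,tq\,e^{KL^{5/8}}\big)\le2 .$$
Hence $\Pr(\mathscr A,\ \sum_{k\in Z}\omega_k>\eta)\le2\exp(-L^{17/16})=o(1/n)$.

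A union bound shows that w.h.p. $V_j(\lambda)^2\le(\Delta^2+C\eta)\sigma^2$ for all $j$. Finally, on $\mathscr A$,
$$V_j(\lambda-\lambda^j)\le\sigma L^{-1/4}\|\lambda-\lambda^j\|_2\le C\sigma L^{-1/4},$$
and the triangle inequality finishes the proof. □

**Lemma A.4.** *Let $h_j(t)=\sum_i\lambda_i\xi_{ij}g_{ij}'(t)$. W.h.p., every $h_j$ is $C$-Lipschitz and satisfies $\sup_t|h_j(t)|\le(1-\varepsilon/2)\delta/q$.*

PROOF. The Lipschitz bound follows from $W_j(\lambda)\le C$. Place $\lceil L\rceil+1$ equally spaced points on $I_j$, including its ends. Fix one such point $t$ and condition on the columns other than $j$. If $V_j(\lambda^j)\le(1+\varepsilon/4)\Delta\sigma$, then by (A.1) the inequality
$$\Big|\sum_{i\in J_j}\lambda_i^j\xi_{ij}g_{ij}'(t)\Big|\le(1+\varepsilon/2)\Delta\sigma\sqrt{2L}=(1+\varepsilon/2)(1-\varepsilon)\frac\delta q$$
fails with conditional probability at most $2n^{-\zeta}$, where $\zeta=(1+\varepsilon/2)^2/(1+\varepsilon/4)^2>1$. By Lemma A.3 and a union bound, it holds w.h.p. for all $j$ and all grid points.

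Three errors remain, and on $\mathscr A$ each is $o(1)$ uniformly in $j$.

- Indices outside $J_j$ occur only in the case of signs. They contribute at most $2\Delta\sum_{i\notin J_j}a_{ij}\le2\Delta\sigma L^{1/4}$.
- Replacing $\lambda^j$ by $\lambda$ in the full sum costs at most $W_j(\lambda-\lambda^j)\le C\alpha$.
- Passing from the grid to all of $I_j$ costs at most $C/L$. Outside $I_j$, the function $h_j$ vanishes.

Since $(1+\varepsilon/2)(1-\varepsilon)<1-\varepsilon/2$, the lemma follows. □

**Statements 1 and 2.** Work on the intersection of $\mathscr A$ with the event of Lemma A.4. The map $\Psi\circ U$ is a contraction, so $x^*$ is the only fixed point of $F$.

Write $h(x)=(h_j(x_j))_j=\nabla U(x)\lambda$. By Lemma A.4, $h(x)\in\mathscr W$ for every $x$. Hence $w=h(x^*)$ and $\lambda=\Lambda(x^*,h(x^*))$, that is,
$$(I-\nabla F(x^*))\lambda=\nabla f_0(x^*).$$
The matrix $I-\nabla F=(I-\nabla B)(I-Q\nabla U)$ is invertible, so $\lambda=\lambda(x^*)$.

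Now put $u=x-B(x)$ and $u^*=U(x^*)$. The points $x$ in statement 2 become feasible points of the problem
$$\max\ f_0(\Psi(u))\quad\text{s.t.}\quad u\preceq U(\Psi(u)),\qquad\|u-u^*\|_\infty\le K(1+K),$$
whose fixed point is $u^*$. For this problem, $H=(f_0+\lambda^TU)\circ\Psi$. With $x=\Psi(u)$,
$$\nabla H(u)=\Lambda(x,h(x))\succeq\big(\delta-(1-\varepsilon/2)\delta\big)\mathbf 1=\frac{\varepsilon\delta}2\mathbf 1 .$$
At $u^*$ this gives statement 1. It also gives property 1.a with $\gamma=\varepsilon\delta/2$.

By (A.2) and Lemma A.4, $\|\nabla H(u)-\lambda\|_2\le C\|u-u^*\|_2$. This is property 1.b with $p=2$ and $\kappa=C$. The map $U\circ\Psi$ is $C\alpha$-Lipschitz in $\ell_2$, so alternative 4 holds with $\theta=o(1)$. Therefore $m\ge\varepsilon\delta/4$ for large $n$. Since $U(\Psi(u))-u=F(x)-x$, inequality (3.1) gives statement 2.

**Statement 3.** Fix $i$. Define $\hat x$ in the same way as $x^*$, after setting row $i$ of $\xi$ to zero. Put $\hat x=0$ if the resulting value of $\alpha$ exceeds $L^{-1/8}$. Then $\hat x$ is independent of row $i$.

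On $\mathscr A$, the contraction estimate gives $\|x^*-\hat x\|_2\le C|U_i(x^*)|$, so
$$|U_i(x^*)|\le|U_i(\hat x)|+C\alpha|U_i(x^*)| .$$
By (A.1), $|U_i(\hat x)|\le\sigma_0\sqrt{3L}$ except with probability $2n^{-3/2}$. A union bound gives $\|U(x^*)\|_\infty\le2\sigma_0\sqrt L$ w.h.p. The statement follows from $x^*-x^\circ=\Psi(U(x^*))-\Psi(0)$. □

### A.3 Proof of Theorem 3.6

Let $N=\lfloor n/2\rfloor$ and $\mathscr D=[-1,1]^n$. Fix a smooth $\varphi$ with $\varphi(t)=t$ on $[-1,1]$, $|\varphi'|\le1$, and $\varphi'$ of compact support. Take
$$B(x)=(1-1/q)x,\qquad f_0(x)=\frac1q\Big(\delta\sum_{j\le N}x_j+\Delta\sum_{i>N}x_i\Big).$$
Let $g_{ij}=\sigma N^{-1/2}\varphi$ for $j\le N<i\le2N$, and let $g_{ij}=0$ otherwise. Then $Q=qI$, all the assumptions hold for a suitable constant $K$, and the only fixed point is $0$.

Fix $j\le N$ and a small $t>0$. Set $x_j=-t$, set $x_i=-q\sigma N^{-1/2}\xi_{ij}t$ for $N<i\le2N$, and set the other entries to zero. This point is feasible, and
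$$f_0(x)=-\frac tq(\delta+q\Delta\sigma X_j),\qquad X_j=N^{-1/2}\sum_{i=N+1}^{2N}\xi_{ij}.$$
The value is positive if $X_j<-\sqrt{2\ln n}/(1+\varepsilon)$.

The tail of a normalized binomial variable is asymptotic to the Gaussian tail at levels $o(N^{1/6})$ [14, Chapter VII]. So this event has probability $n^{-(1+\varepsilon)^{-2}+o(1)}$. The $N$ events are independent, and hence w.h.p. at least one occurs. □

### A.4 Proof of Proposition 3.7

Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals 1 on $[-4,4]$. The function $\varphi(t)=\int_0^t\chi(s)\cos s\,ds$ agrees with the sine on $[-4,4]$. Theorem 3.5, with $B=0$ and $\delta=\Delta=q=1$, gives the first statement.

By [15], $n^{-1/2}\|(\xi_{ij})\|_2\to2$ in probability. So w.h.p. $\|A\|_2\le3\sigma$ and $\sum_{r\ge2}\|A\|_2^r\le10\sigma^2$. We assume these bounds below.

Let $\sigma\ge2n^{-1/2}$. The conditions of [1] fail because $\alpha_\infty=\sigma\sqrt n\ge2$. At $x=0$, the GQC requires either $A\succeq0$, or $\|\sum_{r=1}^{k-1}(A^T)^r\|_\infty<1$ for some $2\le k\le\infty$. The first alternative fails w.h.p. For the second, the inequality $\|M\|_\infty\le\sqrt n\|M\|_2$ shows that the norm is at least $\sigma\sqrt n(1-10\sigma)>1$. This proves the second statement.

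For the third, note that every $x\in\{0,-\pi\}^n$ is feasible, since $F(x)=0$. At these points $\nabla F(x)=\operatorname{diag}(s)A^T$, where $s=\cos x$ is an arbitrary sign vector. Put $v=A^T\mathbf 1$. The Neumann series gives
$$\lambda(x)=\mathbf 1+\operatorname{diag}(s)v+b,\qquad\|b\|_2\le10\sigma^2\sqrt n .$$
Choose $s_1=1$, and for $i\ge2$ choose $s_i$ so that $s_iA_{i1}v_i\le0$. The first column of $A$ has Euclidean norm $\sigma$, so
$$\lambda_1(x)=1+\sum_iA_{i1}\lambda_i(x)\le1+2|v_1|-\frac\sigma{\sqrt n}\sum_{i\ge2}|v_i|+10\sigma^3\sqrt n .$$

The variables $v_i/\sigma$ are independent, with mean zero and variance one, and $\mathbb E|v_i/\sigma|\to\sqrt{2/\pi}$. By Chebyshev's inequality, w.h.p. $|v_1|\le1/2$ and $\sum_{i\ge2}|v_i|\ge\sigma n/2$. Then
$$\lambda_1(x)\le2-\big(\tfrac12-10\sigma\big)\sigma^2\sqrt n,$$
which is negative for large $n$ when $\sigma n^{1/4}\to\infty$. □
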